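\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bF}{\bar F}

\begin{document}

\title{The exact cost of not knowing where the tail begins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent sample of size $n$ is drawn from a distribution $F$. In the
upper fraction $p$ of $F$, the hazard rate agrees with that of a generalized
Pareto distribution of shape $\xi$, up to a relative error
$\{(1-F)/p\}^{\beta}$. The real number $\xi$, the fraction $p$ and the exponent
$0<\beta\leq\infty$ are unknown. When $np$ grows at least like a power of $n$,
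a single estimator of $\xi$ has error at most
$\{1+o_p(1)\}\,c(\xi,\beta)\{2\log\log n/(np)\}^{\beta/(2\beta+1)}$, where $c$
is explicit. No estimator has a smaller constant uniformly in $p$, or uniformly
in $\beta$. More generally, $\log\log n$ can be replaced by a diverging, slowly
varying function of the number of exceedances if and only if that function
satisfies an asymptotic Kraft inequality.

The same quantity, at $\xi=0$, is the exact boundary for distinguishing the
exponential distribution from the polynomial tails of this model. When the tail
is exactly Pareto over an unknown threshold, the plot of the residual
coefficient of variation attains the boundary.
\end{abstract}

\section{Introduction}

The theorems of Balkema and de Haan (1974) and Pickands (1975) justify fitting
a generalized Pareto distribution (GPD) to the exceedances over a high
threshold. The fitted tail is bounded, exponential or polynomial according as
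the shape parameter $\xi$ is negative, zero or positive. The theorems do not
say how high the threshold must be. Belzile and Davison (2026) review more than
forty procedures for choosing it.

Castillo, Daoudi and Lockhart (2011) treat this difficulty as a multiple
testing problem. For exponential samples they show that the standardized
residual coefficient of variation, as a function of the threshold, has a
stationary Ornstein--Uhlenbeck limit. They display the coefficient in a
CV-plot, and they add up its squared standardized deviations at thresholds that
successively halve the sample. Stationarity suggests that every halving gives a
new opportunity for error. This raises the question of how much accuracy any
method must lose because the beginning of the tail is unknown.

The objective of this paper is to answer that question exactly. We consider
independent observations whose hazard rate has relative distance at most
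$\{(1-F)/p\}^{\beta}$ from that of a GPD, in the upper fraction $p$ of the
distribution. If $np\geq n^{\alpha}$ for some $\alpha>0$, an estimator that
knows none of the parameters achieves
\begin{equation}
|\hat\xi-\xi|\leq\{1+o_p(1)\}\,c(\xi,\beta)
\left(\frac{2\log\log n}{np}\right)^{\beta/(2\beta+1)}\label{main}
\end{equation}
for every real $\xi$ and every $0<\beta\leq\infty$, and the constant is
minimax. For an exact GPD tail, $\beta=\infty$, the exponent is $1/2$ and
$c=\max(1+\xi,-\xi)$. We also determine how accuracy can be traded between
thresholds. A diverging, slowly varying price $\lambda(k)$, paid when the
relevant number of exceedances is $k$, can replace $\log\log n$ if and only if
$\sum_i e^{-\theta\lambda(2^i)}\rightarrow0$ for all $\theta>1$.

Optimal rates for a known second order bound are due to Hall and Welsh (1984)
and Drees (1998), and Drees (2001) bounds the corresponding constants for
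$\xi>0$. Drees and Kaufmann (1998) select the best threshold for the Hill
estimator at a fixed distribution with a second order expansion. Grama and
Spokoiny (2008) obtain an oracle inequality by successive testing. The closest
results are those of Carpentier and Kim (2015) and Boucheron and Thomas (2015).
They show that uniform adaptation costs a power of $\log\log n$, and so they
obtain the order of (\ref{main}) for Pareto type tails, $\xi>0$, with constants
that do not match. To our knowledge the exact constant, the uniform adaptive
bound for $\xi\leq0$ and the description of the attainable prices are new.

Several ideas are borrowed. Lowering the threshold as far as a test allows is
the practice of Choulakian and Stephens (2001), and is related to the method of
Lepski (1990). Exact adaptive constants are obtained from extremal problems in
Gaussian white noise by Lepski and Spokoiny (1997). Critical values that depend
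on the scale appear in D\"umbgen and Spokoiny (2001), and Kraft inequalities
are a standard sufficient condition in model selection, see Barron, Birg\'e and
Massart (1999).

Section 2 defines the model, the constant and the prices. The estimator is
constructed in Section 3, and the matching lower bound is proved in Section 4.
Section 5 gives the boundary between exponential and polynomial tails and
returns to the CV-plot.

\section{The tail model and the price of a threshold}

Let $X_1,\dots,X_n$ be independent with continuous distribution function $F$,
and let $\bF=1-F$. A GPD of shape $\xi$ is characterized by a hazard rate
$1/\ell$, where $\ell$ is an affine function of slope $\xi$. Write
$H_\xi(y)=(e^{\xi y}-1)/\xi$, all such expressions being read as limits at
$\xi=0$. If $\ell$ is positive between $x'$ and $x$, and
$y=\int_{x'}^{x}dz/\ell(z)$, then
\begin{equation}
x-x'=\ell(x')H_\xi(y),\qquad \ell(x)=\ell(x')e^{\xi y}.\label{aff}
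\end{equation}

Let $\xi\in\mathbb{R}$, $0<\beta\leq\infty$ and $0<p\leq1$. We write
$F\in\cF(\xi,\beta,p)$ if, on the interval where $0<\bF<p$, there are a density
$f$ and a positive affine function $\ell$ of slope $\xi$ such that
\begin{equation}
\left|\frac{\ell(x)f(x)}{\bF(x)}-1\right|\leq
\left(\frac{\bF(x)}{p}\right)^{\beta}.\label{model}
\end{equation}
By convention $t^\infty=0$ for $t<1$ and $t^\infty=\infty$ for $t\geq1$. Thus
$p$ says where the tail begins and $\beta$ says how fast it settles. Below the
tail only continuity is assumed.

Condition (\ref{model}) is a von Mises condition with a power remainder, of the
kind studied by Falk and Marohn (1993). For small $p$ it holds for the Student
distribution $t_\nu$, with $(\xi,\beta)=(1/\nu,2/\nu)$, and for the logistic
and Gumbel distributions, with $(\xi,\beta)=(0,1)$. The normal and lognormal
distributions approach the GPD more slowly and are not covered.

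Let $Q$ be the inverse of $\bF$ on $(0,p)$, and let $\eta(u)$ be the value of
$\ell f/\bF-1$ at $Q(u)$. A change of variable gives
\begin{equation}
\int_{Q(u')}^{Q(u)}\frac{dx}{\ell(x)}=\int_u^{u'}\frac{dv}{v\{1+\eta(v)\}},
\qquad 0<u<u'<p.\label{rep}
\end{equation}
By (\ref{aff}) and (\ref{rep}), $\xi$ is the extreme value index of $F$.

\subsection{The constant}

The relative difference between the reciprocal hazard rates of two GPDs, on the
scale of tail probabilities, has the form
\[
\psi_{a,\delta}(t)=a\,t^{\xi}+\delta\,\frac{1-t^{\xi}}{\xi},\qquad t>0,
\]
where $\delta$ is the difference of the shapes. Define
\begin{equation}
I(\xi,\beta)=\inf_{a\in\mathbb{R}}\int_0^\infty
\left(|\psi_{a,1}(t)|-t^\beta\right)_+^2dt,\qquad
c(\xi,\beta)=I(\xi,\beta)^{-\beta/(2\beta+1)}.\label{const}
\end{equation}

\begin{proposition}\label{pc}
The function $c$ is positive, finite and upper semicontinuous. Its value is the
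largest $|\delta|$ such that, for some $a$,
\begin{equation}
\int_0^\infty\left(|\psi_{a,\delta}(t)|-t^\beta\right)_+^2dt\leq1.\label{ball}
\end{equation}
\end{proposition}

\begin{proof}
The integral in (\ref{const}) is finite for $a=1/\xi$, and for all $a$ if
$\xi=0$. Its part over $(1/4,1/2)$ tends to infinity with $|a|$, locally
uniformly in $(\xi,\beta)$. By Fatou's lemma the infimum is attained and $I$ is
lower semicontinuous. It is positive because $\psi_{a,1}$ has a nonzero,
possibly infinite, limit at $0$. The substitution $t=|\delta|^{1/\beta}s$ shows
that the minimum over $a$ of the integral in (\ref{ball}) is
$|\delta|^{2+1/\beta}I(\xi,\beta)$.
\end{proof}

\begin{example}
For $\beta=\infty$, (\ref{const}) is a least squares problem on $(0,1)$, and
\[
c(\xi,\infty)=\max(1+\xi,-\xi).
\]
For $\xi>-1/2$ this is the asymptotic standard deviation of the maximum
likelihood estimator (Smith, 1987). For finite $\beta$, if $\xi>\beta$ or
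$\xi\leq-1/2$, only the constant function $\psi_{a,1}=1/\xi$ gives a finite
integral. Then
\[
c(\xi,\beta)=|\xi|\left\{\frac{(\beta+1)(2\beta+1)}{2\beta^2}
\right\}^{\beta/(2\beta+1)}.
\]
In the exponential case,
$I(0,\beta)=\min_a\int_0^\infty(|a-\log t|-t^\beta)_+^2dt$.
\end{example}

\subsection{Prices}

A \emph{price} is a sequence of functions $\lambda=\lambda_n$, defined on
intervals $[\kappa_n,n]$ with $\kappa_n\rightarrow\infty$, whose minimum
$\lambda_{\min}$ tends to infinity and which satisfy, for some positive
$\gamma_n\rightarrow0$,
\begin{equation}
\lambda(k)\leq k^{\gamma_n},\qquad
|\log\lambda(k)-\log\lambda(k')|\leq\gamma_n|\log k-\log k'|.\label{slow}
\end{equation}
We put $\lambda(k)=\lambda(\kappa_n)$ for $k<\kappa_n$. The basic case is
$\lambda=\log\log n$ with $\kappa_n=\log n$.

A number $k_*\in[\kappa_n,n]$ is the \emph{critical rank} of $(\beta,p)$ if
\[
k_*=np\,r^{1/\beta},\qquad\text{where } r=\{2\lambda(k_*)/k_*\}^{1/2}.
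\]
For large $n$ there is at most one such number. Moreover $r\rightarrow0$, and
\begin{equation}
r=\left(\frac{2\lambda(k_*)}{np}\right)^{\beta/(2\beta+1)},\qquad
|\eta(u)|\leq r\,(nu/k_*)^{\beta}\quad(u<p).\label{eta}
\end{equation}

A sequence $F_n\in\cF(\xi_n,\beta_n,p_n)$ is \emph{admissible} if
$\xi_n\rightarrow\xi\in\mathbb{R}$, $\beta_n\rightarrow\beta\in(0,\infty]$ and
$(\beta_n,p_n)$ has a critical rank for all large $n$. The price is
\emph{attainable} if there are estimators $\hat\xi$ such that, for every
admissible sequence and every $\varepsilon>0$,
\begin{equation}
\Pr\nolimits_{F_n}\left\{|\hat\xi-\xi_n|\leq(1+\varepsilon)\,c(\xi,\beta)\,r
\right\}\rightarrow1.\label{att}
\end{equation}
The use of sequences makes this a uniform requirement. We will show that it is
equivalent to the \emph{Kraft condition}
\begin{equation}
S_n(\theta)=\sum_{i:\ \kappa_n\leq2^i\leq n}e^{-\theta\lambda(2^i)}
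\rightarrow0\qquad\text{for every }\theta>1.\label{kraft}
\end{equation}
Dependence on $n$ is suppressed where possible, $n$ is taken large, and $C$
denotes constants that do not depend on $n$.

\section{Estimation allowing multiple thresholds}

Assume (\ref{kraft}). By a diagonal argument there are integers
$q=q_n\rightarrow\infty$, depending only on the price, such that
\begin{equation}
q^{10}\leq\lambda_{\min},\qquad q\gamma_n\rightarrow0,\qquad
(4q)^{q^2}\left\{S_n\left(1+\tfrac{1}{2q}\right)+e^{-\lambda_{\min}}\right\}
\rightarrow0.\label{q}
\end{equation}

Order the sample from the top, $X_{(1)}>\dots>X_{(n)}$. Let
$k_j=\lfloor2^{j/q}\rfloor$, where $j_0\leq j\leq j_1$ are the indices with
$\kappa_n/q^7\leq k_j\leq n$. The thresholds are $x_j=X_{(k_j)}$. For an affine
function $\ell$, positive on $[x_{j+1},x_j]$, define
\[
Z_j(\ell)=\frac{1}{\sqrt{v_j}}\left(\int_{x_{j+1}}^{x_j}\frac{dx}{\ell(x)}
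-\mu_j\right),\qquad
\mu_j=\sum_{i=k_j}^{k_{j+1}-1}\frac1i,\quad
v_j=\sum_{i=k_j}^{k_{j+1}-1}\frac1{i^2}.
\]
A \emph{window} $B$ is a set of at most $q^2$ consecutive indices in
$[j_0,j_1)$. Put $k_B=k_{1+\max B}$ and $\lambda_B=\lambda(k_B)$, and consider
\[
T_B(\ell)=\sum_{j\in B}Z_j(\ell)^2.
\]
This is modelled on the statistic $T_m$ of Castillo \emph{et al.} (2011). Here
the geometric grid is finer, the window moves, and the terms are independent
when $1/\ell$ is the true hazard rate.

We say that $\ell$ \emph{fits down to} $J$ if it is positive on
$[x_J,x_{j_0}]$ and
\begin{equation}
T_B(\ell)<(1+3/q)^2\,2\lambda_B\qquad\text{for all windows }
B\subset[j_0,J).\label{fit}
\end{equation}
Let $\hat J$ be the largest index down to which some affine function fits, and
let $\tilde\xi$ be the slope of one such function. The choice is immaterial.
The conditions are open, so a measurable choice is the first such function in a
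list of those with rational coefficients.

The slope $\tilde\xi$ will have the required accuracy when $k_{\hat J}$ is much
larger than the critical rank. To cover the other cases we use two estimators
of Pickands (1975) at higher thresholds. Let $d=q\lceil\log_2q\rceil$ and
\begin{equation}
\hat\xi_j=\log_2\frac{x_{j-2q}-x_{j-q}}{x_{j-q}-x_j},\qquad
\hat\xi=\mathrm{median}\left(\tilde\xi,\ \hat\xi_{\hat J-d},\
\hat\xi_{\hat J-2d}\right).\label{est}
\end{equation}
If $\hat J-2d-2q<j_0$ we put $\hat\xi=0$.

\subsection{The random part}

Fix an admissible sequence, and let $\ell$ be the affine function in
(\ref{model}). The variables $U_k=\bF_n(X_{(k)})$ are increasing uniform order
statistics. Put
\[
Z_j^0=\{\log(U_{k_{j+1}}/U_{k_j})-\mu_j\}/\sqrt{v_j},\qquad
T_B^0=\sum_{j\in B}(Z_j^0)^2.
\]

\begin{proposition}\label{pgood}
With probability tending to one,
\begin{align}
T_B^0&\leq(1+2/q)^2\,2\lambda_B&&\text{for all windows }B,\label{g1}\\
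|nU_k/k-1|&\leq r/q&&\text{for all }k_*/q^7\leq k\leq n.\label{g2}
\end{align}
\end{proposition}

\begin{proof}
By R\'enyi's representation, $D_i=i\log(U_{i+1}/U_i)$ are independent standard
exponential variables. The scalar product of $(Z_j^0)_{j\in B}$ with a unit
vector is $Y=\sum w_i(D_i-1)$, where $\sum w_i^2=1$ and
$\max|w_i|\leq C(q/k)^{1/2}$, with $k$ the smallest rank in the window. By
(\ref{slow}) and (\ref{q}), both $q$ and $\lambda_B$ are $k^{o(1)}$, uniformly
in $B$. So $z^3\max|w_i|\rightarrow0$ for $z=\{2(1+1/q)\lambda_B\}^{1/2}$.
Since $\log Ee^{s(D_i-1)}\leq s^2/2+|s|^3$ for $|s|\leq1/2$, Markov's
inequality applied to $e^{zY}$ gives $\Pr\{Y>z\}\leq2e^{-z^2/2}$.

The unit sphere has a $1/q$-net of at most $(3q)^{q^2}$ points. If $Y\leq z$ at
all of them, then $(T_B^0)^{1/2}\leq z/(1-1/q)$, and (\ref{g1}) holds for $B$.
There are $O(q^4)$ windows with $k_B<2\kappa_n$. Each remaining window has
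$2^i\leq k_B<2^{i+1}$ for an index $i$ of the sum (\ref{kraft}), and then
$(1+1/q)\lambda_B\geq\{1+1/(2q)\}\lambda(2^i)$. Each $i$ is used by at most
$q^3$ windows. Hence (\ref{g1}) fails with probability at most
\[
Cq^4(3q)^{q^2}\left\{S_n\left(1+\tfrac1{2q}\right)+e^{-\lambda_{\min}}\right\}
\rightarrow0.
\]

For (\ref{g2}), write $U_k=\Gamma_k/\Gamma_{n+1}$, where $\Gamma_k$ are partial
sums of standard exponential variables. Doob's inequality for the reverse
martingale $\Gamma_k/k$ shows that the maximum of the left side is
$O_p\{(q^7/k_*)^{1/2}\}$. This is $O_p(r\,q^{-3/2})$, because
$q^{10}\leq\lambda(k_*)$.
\end{proof}

\subsection{The slopes that fit}

The next two results are deterministic, and they also apply along subsequences.
Put $\tau=\infty$ if $\beta<\infty$, and $\tau=1$ if $\beta=\infty$. Since
$np_n/k_*=r^{-1/\beta_n}$, we have $\liminf np_n/k_*\geq\tau$.

\begin{proposition}\label{pkey}
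Consider samples that satisfy (\ref{g2}). Suppose that an affine function
$\tilde\ell$, of slope $\zeta_n$, fits down to $J$, where
$\liminf k_J/k_*\geq\tau$. Then
\[
\limsup|\zeta_n-\xi_n|/r\leq c(\xi,\beta).
\]
\end{proposition}

\begin{proof}
Let $y(x)=\log2+\int_{Q(k_*/(2n))}^{x}dz/\ell(z)$. By (\ref{aff}) there is a
number $a_n$ such that
\[
\tilde\ell(x)/\ell(x)=1+\rho(y(x)),\qquad
\rho(y)=a_ne^{-\xi_ny}+\delta_nH_{-\xi_n}(y),\qquad\delta_n=\zeta_n-\xi_n.
\]
For fixed $0<t<\tau$, let $j(t)$ be the last index with $k_j\leq tk_*$. Then
$k_{j(t)}/k_*\rightarrow t$, and eventually $j_0\leq j(t)\leq J$ and
$U_{k_{j(t)}}<p_n$. By (\ref{rep}), (\ref{eta}) and (\ref{g2}),
$y(x_{j(t)})\rightarrow-\log t$.

For $0<s<t<\tau$ put
\[
\Delta(s,t)=\sum_{j(s)\leq j<j(t)}\sqrt{v_j}\,Z_j(\tilde\ell).
\]
The sum of the $v_j$ over this range is asymptotic to $(1/s-1/t)/k_*$. For
fixed $0<t_0<\dots<t_m<\tau$, the $O(q)$ indices in $[j(t_0),j(t_m))$ form a
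window with $2\lambda_B\sim r^2k_*$. The Cauchy--Schwarz inequality and
(\ref{fit}) give
\begin{equation}
\sum_{l=1}^{m}\frac{\{\Delta(t_{l-1},t_l)/r\}^2}{1/t_{l-1}-1/t_l}
\leq1+o(1).\label{cs}
\end{equation}
On the other hand, since $dy=dx/\ell$,
\begin{equation}
\Delta(s,t)=R(s,t)-\int_{y(x_{j(t)})}^{y(x_{j(s)})}
\frac{\rho(y)}{1+\rho(y)}\,dy,\label{dec}
\end{equation}
where $R$ is defined as $\Delta$, with $\ell$ in place of $\tilde\ell$. The sum
of the $\mu_j$ is $\log(k_{j(t)}/k_{j(s)})+O(1/k_*)$. So (\ref{rep}),
(\ref{eta}) and (\ref{g2}) give
\begin{equation}
|R(s,t)|\leq r\int_s^tu^{\beta}\,\frac{du}{u}+o(r).\label{R}
\end{equation}

By (\ref{cs}) and (\ref{R}), the integral in (\ref{dec}) is $O(r)$. Its
integrand is continuous, so $\rho=O(r)$ at some point of the interval. Taking
$(s,t)=(1/5,2/5)$ and $(3/5,4/5)$, we get two such points $y_1,y_2$ that are
bounded and stay apart. The linear map from $(a_n,\delta_n)$ to
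$(\rho(y_1),\rho(y_2))$ has determinant $\int_{y_1}^{y_2}e^{-\xi_ny}dy$, which
is bounded away from zero. Hence $a_n$ and $\delta_n$ are $O(r)$.

Let $(a,\delta)$ be any limit point of $(a_n,\delta_n)/r$. Along the
corresponding subsequence the integral in (\ref{dec}), divided by $r$, tends to
$\int_s^t\psi_{a,\delta}(u)\,du/u$. Therefore every partition satisfies
\[
\sum_{l=1}^m\frac{1}{1/t_{l-1}-1/t_l}\left(\left|\int_{t_{l-1}}^{t_l}
\psi_{a,\delta}(u)\frac{du}{u}\right|-\int_{t_{l-1}}^{t_l}u^\beta\frac{du}{u}
\right)_+^2\leq1.
\]
Let the mesh tend to zero, and then let $t_0\rightarrow0$ and
$t_m\rightarrow\tau$. This gives (\ref{ball}), so $|\delta|\leq c(\xi,\beta)$.
\end{proof}

\begin{proposition}\label{ppick}
Let $\tilde\ell$ be affine of slope $\zeta$ and positive on $[x_j,x_{j-2q}]$.
Suppose that the integrals of $1/\tilde\ell$ over $[x_j,x_{j-q}]$ and
$[x_{j-q},x_{j-2q}]$ are within $h\leq1/10$ of $\log2$. Then
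$|\hat\xi_j-\zeta|\leq3(2+|\zeta|)h$.
\end{proposition}

\begin{proof}
Call the integrals $y$ and $y'$. By (\ref{aff}),
$2^{\hat\xi_j}=H_\zeta(y')/H_{-\zeta}(y)$, which equals $2^\zeta$ when
$y=y'=\log2$. For $y\geq1/2$, the derivative of $\log H_{\pm\zeta}(y)$ lies
between $0$ and $|\zeta|+1/y\leq|\zeta|+2$.
\end{proof}

\subsection{Asymptotic error}

\begin{theorem}\label{tup}
If a price satisfies the Kraft condition (\ref{kraft}), then the estimator
(\ref{est}) satisfies (\ref{att}) for every admissible sequence and every
$\varepsilon>0$.
\end{theorem}

\begin{proof}
Otherwise, by Proposition \ref{pgood}, there is a subsequence of samples that
satisfy (\ref{g1}) and (\ref{g2}) and have
$|\hat\xi-\xi_n|>(1+\varepsilon)c(\xi,\beta)r$. We work along it.

First we bound $\hat J$ from below. Let $J$ be the last index with
$k_J\leq k_*/q^4$. By (\ref{g2}), $U_{k_J}<k_*/n$, so $|\eta(u)|\leq r$ for
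$u\leq U_{k_J}$. From (\ref{rep}), for $j<J$,
\[
|Z_j(\ell)-Z_j^0|\leq2r\left(|Z_j^0|+\mu_j/\sqrt{v_j}\right).
\]
Since $\mu_j^2/v_j\leq k_{j+1}-k_j$, every window in $[j_0,J)$ satisfies
\[
T_B(\ell)^{1/2}\leq(1+2r)(T_B^0)^{1/2}+2r\sqrt{k_B}.
\]
By (\ref{slow}) and (\ref{q}), $r=o(1/q)$ and
$r^2k_B\leq2\lambda_B(k_B/k_*)^{1-\gamma_n}\leq2\lambda_B/q^3$. Together with
(\ref{g1}), this shows that $\ell$ fits down to $J$. Hence
$k_{\hat J}\geq k_*/(2q^4)$. As $M=2^{d/q}$ lies in $[q,2q)$, all the ranks
used by the two Pickands estimators are at least $k_*/q^7$. In particular, both
estimators are defined.

Call an estimate \emph{accurate} if its distance from $\xi_n$ is at most
$\{c(\xi,\beta)+o(1)\}r$. Let $j$ be $\hat J-d$ or $\hat J-2d$.

(i) If $k_{\hat J}/k_*\rightarrow\infty$, then $\tilde\xi$ is accurate, by
Proposition \ref{pkey}.

(ii) If $k_j/k_*\rightarrow0$, then $\hat\xi_j$ is accurate. Indeed,
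(\ref{eta}) gives $\eta=o(r)$ on the relevant range. By (\ref{rep}) and
(\ref{g2}), Proposition \ref{ppick} applies to $\ell$ with $h=o(r)$. Thus
$\hat\xi_j=\xi_n+o(r)$.

(iii) If $k_j/k_*\rightarrow\infty$, then $\hat\xi_j$ is accurate. Indeed, by
(\ref{fit}) and the Cauchy--Schwarz inequality, Proposition \ref{ppick} applies
to the fitted function with $h=C\{\lambda(k_j)/k_j\}^{1/2}$, which is $o(r)$ by
(\ref{slow}). By (i), $\tilde\xi$ is accurate and hence bounded. Thus
$\hat\xi_j=\tilde\xi+o(r)$.

Put $K=k_{\hat J}/k_*$. After passing to a further subsequence, one of three
cases occurs. If $K$ is bounded, both Pickands estimators are accurate by (ii).
If $K\rightarrow\infty$ and $K/M$ is bounded, $\tilde\xi$ and
$\hat\xi_{\hat J-2d}$ are accurate by (i) and (ii). If $K/M\rightarrow\infty$,
$\tilde\xi$ and $\hat\xi_{\hat J-d}$ are accurate by (i) and (iii). In each
case two of the three estimates are accurate, and so is the median. This is a
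contradiction.
\end{proof}

\section{Lower bounds}

In this section $\lambda$ is any price. Fix $\xi\in\mathbb{R}$ and
$0<\beta\leq\infty$, and write $c=c(\xi,\beta)$. A \emph{list of tails} is a
set $\cI_n$ of integers, with a pair $(\beta_i,p_i)$ of critical rank $2^i$ for
each $i\in\cI_n$, such that $\beta_i\geq\beta$ and
$\max_i\beta_i\rightarrow\beta$. For instance, the exponent may be fixed while
$p_i$ varies, or the fraction may be fixed while $\beta_i$ varies slightly.
Write $\lambda_i=\lambda(2^i)$ and $r_i=(2\lambda_i/2^i)^{1/2}$. The list is
\emph{long} if
\begin{equation}
\sum_{i\in\cI_n}e^{-\theta\lambda_i}\rightarrow\infty\qquad
\text{for every }\theta<1.\label{long}
\end{equation}

Let $F_0$ be the GPD with hazard rate $1/\ell_0(x)=1/(1+\xi x)$, $x\geq0$. Its
density is $f_0$, and $E_0$ denotes expectation for a sample from $F_0$.

\begin{proposition}\label{palt}
Consider a list of tails and let $0<\nu<1$. There are a constant $0<\theta<1$,
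distributions $F_i\in\cF(\xi+\nu cr_i,\beta_i,p_i)$ and statistics
$0\leq\Lambda_i\leq e^{\theta\lambda_i}$ such that
\begin{align}
0\leq E_{F_i}\phi-E_0(\phi\Lambda_i)&\leq o(1)&&
\text{for all statistics }0\leq\phi\leq1,\label{lr1}\\
E_0(\Lambda_i\Lambda_j)&\leq1+o(1)&&\text{if }i-j>\lambda_i,\label{lr2}
\end{align}
uniformly in $\phi$ and in $i,j\in\cI_n$.
\end{proposition}

\begin{proof}
Choose $\psi=\psi_{a,c}$ satisfying (\ref{ball}). It is square integrable near
$0$. From its form, $|\psi(t)|\leq Ct^{-b}$ on $(0,1]$ for some $0<b<1/2$. If
$\beta<\infty$, then $|\psi(t)|/t^\beta$ has a limit at infinity, which is at
most $1$ by (\ref{ball}). Take $\nu<\nu'<1$ and $0<t_0<1$, and define
\[
g(t)=\begin{cases}\nu\psi(t),&t\leq t_0,\\
\mathrm{sign}\{\psi(t)\}\left(\nu|\psi(t)|-\nu't^\beta\right)_+,&t>t_0.
\end{cases}
\]
Then $|g-\nu\psi|\leq\nu't^\beta$, and $g$ vanishes from some $t_1\geq1$ on,
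with $t_1=1$ if $\beta=\infty$. Also
$\int g^2\leq\nu^2+\int_0^{t_0}\psi^2$. Fix $t_0$ and $\theta$ so that
$\int g^2<\theta<1$.

\emph{The distributions.} For given $i$, write $k=2^i$, $r=r_i$ and
$t=n\bF_0(x)/k$. The function
\[
\ell(x)=\ell_0(x)\{1+\nu r\psi(t)\}
\]
is affine of slope $\xi+\nu cr$, because $\ell_0t^\xi$ is constant and
$\ell_0(1-t^\xi)/\xi$ is affine of slope $1$. Let $F_i$ have hazard rate
$1/[\ell_0\{1+rg(t)\}]$ from $x=0$ to the point where $t=t_0$. From there on it
has the GPD hazard rate $1/\ell$.

Take $1<s<1/(2b)$, and let $z_i$ be the point where $t=k^{-s}$. Put
\[
G(t)=|g(t)|+\int_t^\infty|g(u)|\frac{du}{u}\leq Ct^{-b}1_{(t<t_1)}.
\]
On $[0,z_i]$ we have $rG\leq Crk^{sb}\rightarrow0$, by (\ref{slow}). So the
first formula for the hazard rate holds on all of $[0,z_i]$, and there
\begin{equation}
\bF_i/\bF_0=1+O(rG),\qquad f_i/f_0=1+O(rG).\label{ratio}
\end{equation}
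In particular $n\bF_i(z_i)\sim n\bF_0(z_i)=k^{1-s}\rightarrow0$.

We check (\ref{model}). Its left side is zero beyond the point $t=t_0$, and
before that point it equals $r|\nu\psi-g|/(1+rg)$. If $\beta=\infty$ this
vanishes for $t<1$, and $\bF_i=p_i$ at $t=1$, as required. If $\beta<\infty$ it
is at most $\nu'rt^\beta/(1+rg)$. For $t_0\leq t\leq t_1$, (\ref{ratio}) gives
$(\bF_i/p_i)^{\beta_i}\sim rt^\beta$ uniformly. For $t\geq t_1$ we have $g=0$
and $(\bF_i/p_i)^{\beta_i}=rt^{\beta_i}\geq rt^\beta$. So (\ref{model}) holds,
and it forces $\ell>0$ where $0<\bF_i<p_i$.

\emph{The likelihood ratios.} Let $\varrho_i=(f_i/f_0)1_{[0,z_i]}$. Define
$\Lambda_i$ as $\prod_{l}\varrho_i(X_l)$ if this product is at most
$e^{\theta\lambda_i}$, and as zero otherwise. Let $w=\log\varrho_i$ on
$[0,z_i]$, and $w=\log\{\bF_i(z_i)/\bF_0(z_i)\}$ beyond $z_i$. In terms of the
hazard rates $h_i$ and $h_0$,
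\[
nE_{F_i}w(X_1)=n\int_0^{z_i}\bF_i\left(h_i\log\frac{h_i}{h_0}-h_i+h_0\right)dx
\sim\frac{kr^2}{2}\int g^2=\lambda_i\int g^2.
\]
By (\ref{ratio}), $nE_{F_i}w(X_1)^2\leq Ckr^2\int G^2+o(1)=O(\lambda_i)$. By
Chebyshev's inequality, with $F_i$-probability tending to one all observations
lie in $[0,z_i]$ and $\sum_lw(X_l)\leq\theta\lambda_i$. The expectation
$E_0(\phi\Lambda_i)$ is the integral of $\phi$ under $F_i$ over this event,
which proves (\ref{lr1}).

Finally, let $j<i$ and $\chi=\int(\varrho_i-1)(\varrho_j-1)\,dF_0$. The
integrals of $\varrho_i$ and $\varrho_j$ are at most $1$, so
$E_0(\Lambda_i\Lambda_j)\leq(1+\chi)^n$. We have $\varrho_j=1$ outside the set
$\{n\bF_0<t_12^j\}$. The Cauchy--Schwarz inequality on that set and
(\ref{ratio}) give
\[
(n\chi)^2\leq C\lambda_j\left\{\lambda_i2^{-(1-2b)(i-j)}+2^{i(1-s)}\right\}.
\]
By (\ref{slow}), $\lambda_j\leq\lambda_i2^{\gamma_n(i-j)}$ and
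$\lambda_j\leq2^{\gamma_ni}$. Hence $n\chi\rightarrow0$ uniformly for
$i-j>\lambda_i$, which proves (\ref{lr2}).
\end{proof}

\begin{theorem}\label{tlow}
Consider a long list of tails, let $0<\varepsilon<1$, and let $\xi^*$ be any
sequence of estimators. There are indices $i=i(n)\in\cI_n$, numbers
$\xi_n\rightarrow\xi$ and distributions in $\cF(\xi_n,\beta_i,p_i)$ under which
\[
\Pr\left\{|\xi^*-\xi_n|\leq(1-\varepsilon)\,c(\xi,\beta)\,r_i\right\}
\rightarrow0.
\]
\end{theorem}

\begin{proof}
We use the strong converse argument of coding theory. Apply Proposition
\ref{palt} with $1-\varepsilon<\nu<1$, and let
\[
A_i=\{|\xi^*-\xi-\nu cr_i|\leq(1-\varepsilon)cr_i\}.
\]
On $A_i$ the ratio $(\xi^*-\xi)/(cr_i)$ lies in $[\nu-1+\varepsilon,2]$. By
(\ref{slow}), $r_j/r_i\geq2^{(i-j)/3}$ for $j<i$. So each outcome belongs to at
most $C$ of the events $A_i$. By (\ref{lr1}),
$\Pr_{F_i}(A_i)\leq e^{\theta\lambda_i}\Pr_{F_0}(A_i)+o(1)$, and therefore
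\[
\frac{\sum_ie^{-\theta\lambda_i}\Pr_{F_i}(A_i)}{\sum_ie^{-\theta\lambda_i}}
\leq\frac{C}{\sum_ie^{-\theta\lambda_i}}+o(1)\rightarrow0.
\]
Choose the index that minimizes $\Pr_{F_i}(A_i)$.
\end{proof}

Since $c$ is upper semicontinuous, the theorem remains true with
$c(\xi_n,\beta_i)$ in place of $c(\xi,\beta)$.

\begin{corollary}
A price is attainable if and only if it satisfies the Kraft condition
(\ref{kraft}).
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{tup}. Conversely, suppose that $S_n(\theta_0)$
stays away from zero along a subsequence, for some $\theta_0>1$. Consider the
price $\theta_0\lambda$, and the list $\beta_i=\infty$, $p_i=2^i/n$, for
$\kappa_n\leq2^i\leq n$. It is long along the subsequence, because for
$\theta<1$
\[
S_n(\theta\theta_0)\geq e^{(1-\theta)\theta_0\lambda_{\min}}S_n(\theta_0).
\]
The proof of Theorem \ref{tlow} applies along subsequences. It excludes the
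error bound $(1-\varepsilon)\theta_0^{1/2}cr$, where $r$ refers to the original
price. For small $\varepsilon$ this exceeds $(1+\varepsilon)cr$, so (\ref{att})
fails.
\end{proof}

\begin{example}\label{ell}
Let $\lambda=\log\log n$ and $\kappa_n=\log n$. Then
$S_n(\theta)\leq C(\log n)^{1-\theta}$, and Theorem \ref{tup} gives
(\ref{main}). A list is long as soon as it has $(\log n)^{1-o(1)}$ members.
Such a list exists when $\beta$ is known and $np$ ranges over
$[n^{\alpha},n^{\alpha'}]$, for any $0<\alpha<\alpha'\leq1$. It also exists
when $p$ is fixed and known, and the exponent ranges over
$[\beta,\beta+1/\log\log n]$ with $\beta<\infty$. Hence either kind of
ignorance alone forces the full constant in (\ref{main}).
\end{example}

\begin{example}\label{elk}
The price $\lambda(k)=\log\log k$ is attainable however slowly
$\kappa_n\rightarrow\infty$. So if the tail is exactly a GPD and contains on
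average an unknown number $k\geq\kappa_n$ of observations, the error is at most
\[
\{1+o_p(1)\}\max(1+\xi,-\xi)\sqrt{2\log\log k/k}.
\]
If $\kappa_n\leq\sqrt n$, no smaller constant is possible uniformly in $k$.
\end{example}

\section{Testing exponentiality against polynomial tails}

We return to the problem of Castillo \emph{et al.} (2011). The null hypothesis
is that the sample is exponential with unknown scale. The alternative is a tail
of the form (\ref{model}) with $\xi>0$, where $p$ and $\beta$ are unknown.

\begin{theorem}\label{ttest}
Let $0<\varepsilon<1$.

(a) Assume the Kraft condition, and reject exponentiality when no constant
function fits down to $j_1$. The level of this test tends to zero. Its power
tends to one along every admissible sequence with
$\xi_n\geq(1+\varepsilon)c(0,\beta)r$.

(b) Consider a long list of tails and any sequence of tests. There are indices
$i=i(n)\in\cI_n$ and distributions in
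$\cF((1-\varepsilon)c(0,\beta)r_i,\beta_i,p_i)$ against which the power exceeds
the level by at most $o(1)$.
\end{theorem}

\begin{proof}
(a) For an exponential sample, the constant $\ell$ equal to the mean has
$Z_j(\ell)=Z_j^0$. It fits down to $j_1$ whenever (\ref{g1}) holds.

Under the alternatives, $k_{j_1}\sim n$, so $\liminf k_{j_1}/k_*\geq\tau$. If a
constant fitted along a subsequence of samples satisfying (\ref{g2}),
Proposition \ref{pkey} would give $\limsup\xi_n/r\leq c(\xi,\beta)$ along it.
This forces $\xi=0$ and then contradicts the assumption.

(b) Apply Proposition \ref{palt} with $\xi=0$ and $\nu=1-\varepsilon$. Take
$\theta<\theta'<1$, and put
\[
S=\sum_{i\in\cI_n}e^{-\theta'\lambda_i},\qquad
\pi_i=e^{-\theta'\lambda_i}/S,\qquad\Lambda=\sum_i\pi_i\Lambda_i.
\]
By (\ref{lr1}), $E_0\Lambda\rightarrow1$. Expand $E_0\Lambda^2$ as a sum over
pairs $j\leq i$. The pairs with $i-j>\lambda_i$ contribute at most $1+o(1)$, by
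(\ref{lr2}). For the others use
$E_0(\Lambda_i\Lambda_j)\leq e^{\theta\lambda_i}$. They contribute at most
\[
\frac2S\sum_j\pi_j\sum_{i:\ 0\leq i-j\leq\lambda_i}
e^{-(\theta'-\theta)\lambda_i}
\leq\frac2S\sum_{l\geq0}e^{-(\theta'-\theta)l}\rightarrow0,
\]
by (\ref{long}). Thus $E_0(\Lambda-1)^2\rightarrow0$. For any test $\phi$,
\[
\sum_i\pi_iE_{F_i}\phi=E_0(\phi\Lambda)+o(1)=E_0\phi+o(1),
\]
and the result follows.
\end{proof}

In particular, in the setting of Example \ref{elk}, the boundary for detecting
an exact Pareto tail that contains an unknown number $k$ of observations is
\[
k\,\xi^2=2\log\log k.
\]

\subsection{The CV-plot}

Let $cv(x)$ be the empirical coefficient of variation of the exceedances over
$x$. For exact Pareto tails, the boundary of Theorem \ref{ttest} is already
attained by drawing an upper limit on the CV-plot. Recall that $c(0,\infty)=1$.

\begin{proposition}
Assume the Kraft condition, and reject exponentiality if
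\[
cv(x_j)>1+(1+3/q)\sqrt{2\lambda(k_j)/k_j}\qquad\text{for some }
j_0\leq j\leq j_1.
\]
The level tends to zero. For every $\varepsilon>0$, the power tends to one
against $F_n\in\cF(\xi_n,\infty,p_n)$ if $np_n\geq\kappa_n$ and
$\xi_n\geq(1+\varepsilon)\{2\lambda(np_n)/(np_n)\}^{1/2}$.
\end{proposition}

\begin{proof}
Take a standard exponential sample. The sum of the exceedances over $X_{(k+1)}$
is $\Gamma_k=D_1+\dots+D_k$, where the $D_i=i(X_{(i)}-X_{(i+1)})$ may be taken
from one infinite sequence of independent standard exponential variables.
Adding $X_{(i+1)}$ to the $i$ larger observations increases their sum of
squared deviations from the mean by $\Gamma_i^2/\{i(i+1)\}$. Hence
\[
cv(X_{(k+1)})^2=\frac{k}{\Gamma_k^2}\sum_{i<k}\frac{\Gamma_i^2}{i(i+1)}.
\]
By Koml\'os, Major and Tusn\'ady (1976), on a suitable space
$\Gamma_i=i+W(i)+O(\log i)$ almost surely, where $W$ is a Brownian motion.
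Expanding, and using the law of the iterated logarithm for the quadratic terms,
\[
k\{cv(X_{(k+1)})-1\}=\int_0^k\frac{W(s)}{s}\,ds-W(k)+O(\log^2k)
\]
almost surely. The main term is $\int_0^k\{\log(k/s)-1\}\,dW(s)$, which is
$N(0,k)$. So, uniformly in $j$, $\sqrt{k_j}\{cv(x_j)-1\}$ differs by $o_p(1)$
from a standard normal variable. The level is therefore at most
$\sum_je^{-(1+1/q)\lambda(k_j)}+o(1)$. This tends to zero, as in the proof of
Proposition \ref{pgood}.

Under the alternative, let $j$ be the last index with $k_j\leq(1-1/q)np_n$.
With probability tending to one $\bF_n(x_j)<p_n$. Given such an $x_j$, the
exceedances are proportional to $H_{\xi_n}(Y_l)$, with $Y_l$ independent
standard exponential variables. For $\zeta'>\zeta$ the ratio
$H_{\zeta'}/H_\zeta$ is increasing. Hence, after division by their sums, the
vector $(H_{\zeta'}(Y_l))$ majorizes $(H_\zeta(Y_l))$ (Marshall, Olkin and
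Proschan, 1967), and its coefficient of variation is at least as large. So we
may assume equality in the condition on $\xi_n$. Then $\xi_n\rightarrow0$, the
fourth moments are bounded, and
\[
cv(x_j)=(1-2\xi_n)^{-1/2}+O_p(k_j^{-1/2})\geq1+\xi_n+O_p(k_j^{-1/2}).
\]
The result follows, since $k_j\sim np_n$ and
$\lambda(k_j)\sim\lambda(np_n)\rightarrow\infty$.
\end{proof}

All these results are asymptotic, and errors are measured in probability. The
sequence $q$ was chosen for the proofs, and no claim is made about the
performance of (\ref{est}) in samples of moderate size.

\section{Bibliography}

\begin{enumerate}
\item Balkema, A. and de Haan, L. (1974). Residual life time at great age.
\emph{Annals of Probability}, 2, 792--804.
\item Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model
selection via penalization. \emph{Probability Theory and Related Fields}, 113,
301--413.
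\item Belzile, L. and Davison, A. (2026). Choosing the threshold in extreme
value analysis. arXiv:2606.28540.
\item Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration
and adaptivity. \emph{Electronic Journal of Statistics}, 9, 2751--2792.
\item Carpentier, A. and Kim, A. (2015). Adaptive and minimax optimal
estimation of the tail coefficient. \emph{Statistica Sinica}, 25, 1133--1144.
\item Castillo, J. del, Daoudi, J. and Lockhart, R. (2011). Methods to
distinguish between polynomial and exponential tails. arXiv:1112.0514.
\item Choulakian, V. and Stephens, M. (2001). Goodness-of-fit tests for the
generalized Pareto distribution. \emph{Technometrics}, 43, 478--484.
\item Drees, H. (1998). Optimal rates of convergence for estimates of the
extreme value index. \emph{Annals of Statistics}, 26, 434--448.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory.
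\emph{Annals of Statistics}, 29, 266--294.
\item Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction
in univariate extreme value estimation. \emph{Stochastic Processes and their
Applications}, 75, 149--172.
\item D\"umbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative
hypotheses. \emph{Annals of Statistics}, 29, 124--152.
\item Falk, M. and Marohn, F. (1993). Von Mises conditions revisited.
\emph{Annals of Probability}, 21, 1310--1328.
\item Grama, I. and Spokoiny, V. (2008). Statistics of extremes by oracle
estimation. \emph{Annals of Statistics}, 36, 1619--1648.
\item Hall, P. and Welsh, A. (1984). Best attainable rates of convergence for
estimates of parameters of regular variation. \emph{Annals of Statistics}, 12,
1079--1084.
\item Koml\'os, J., Major, P. and Tusn\'ady, G. (1976). An approximation of
partial sums of independent RV's, and the sample DF. II. \emph{Z.
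Wahrscheinlichkeitstheorie verw. Gebiete}, 34, 33--58.
\item Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white
noise. \emph{Theory of Probability and its Applications}, 35, 454--466.
\item Lepski, O. and Spokoiny, V. (1997). Optimal pointwise adaptive methods in
nonparametric estimation. \emph{Annals of Statistics}, 25, 2512--2546.
\item Marshall, A., Olkin, I. and Proschan, F. (1967). Monotonicity of ratios
of means and other applications of majorization. In \emph{Inequalities}
(O. Shisha, ed.), 177--190. Academic Press, New York.
\item Pickands, J. (1975). Statistical inference using extreme order
statistics. \emph{Annals of Statistics}, 3, 119--131.
\item Smith, R. (1987). Estimating tails of probability distributions.
\emph{Annals of Statistics}, 15, 1174--1207.
\end{enumerate}

\end{document}
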